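# Exact distribution theory for monotone estimation in general repeated measures problems with a randomly ordered covariate

Claude

*Autonomous unpublished manuscript*

**Summary.** In a repeated measures problem an unknown function enters a criterion several times, which couples its values at different points. We ask how this coupling affects the complexity of a monotone fit. Suppose that the ordering of the covariate values is uniformly random given the other data, as for a randomized covariate with no effect. For any estimating function with unique roots, the monotone estimator then has exactly the distribution of the parametric estimator for a factor whose levels are the cycles of a random permutation. The same holds for the supremum of any concave criterion. We apply this to linear marginal models with an arbitrary known covariance matrix and an exchangeable covariate that is independent of the errors and other covariates. Using second moments alone, we obtain a finite sample Gauss–Markov theorem when the function is constant and a sharp risk bound when it is not. Gaussian errors give exact tests of constancy and a confidence region valid for every monotone function. A further bound covers dependent designs, for likelihoods with quadratic curvature and sub-Gaussian scores.

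*Keywords*: Chi-bar-squared distribution; Clustered data; Conditional logistic regression; Estimating equations; Isotonic regression; Oracle inequality; Random permutation; Working independence

## 1. Introduction

Lin and Carroll (2006) studied problems in which an unknown function $\theta(\cdot)$ is evaluated at several points inside one criterion function. The evaluations are coupled, yet the cross-derivatives that couple them are absent from the leading variance term of their kernel estimator. This paper asks whether the coupling ever drops out exactly, in finite samples. How many parameters does the fitted function use, and does that number depend on the criterion?

For a kernel estimator the number is largely set by the bandwidth. We therefore put the question to the monotone estimator, a step function that chooses its own steps. The following examples show the problems that we have in mind.

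### 1.1. Example 1

In a matched case–control study, a set with one case and $m-1$ controls contributes

$$\xi_{i,\mathrm{case}}-\log\sum_{j=1}^m\exp(\xi_{ij}),\qquad \xi_{ij}=X_{ij}^T\beta+\theta(Z_{ij}),\tag{1}$$

to the conditional log-likelihood. This criterion is concave, but its Hessian is singular and its supremum need not be attained.

### 1.2. Example 2

Stack all $M$ responses, and let $\eta_0$ hold the values of $\theta_0(\cdot)$ at the distinct covariate values. A linear marginal model with $p$ parametric covariates is

$$Y=X\beta_0+A\eta_0+\varepsilon,\qquad E(\varepsilon)=0,\quad \operatorname{cov}(\varepsilon)=\Sigma.\tag{2}$$

The known matrix $A$ is the identity in the partially linear model. It is an incidence matrix when several responses share a base-line covariate, and it holds the weights in a distributed lag model.

### 1.3. Example 3

A logistic model with a normal random intercept has a concave log-likelihood when the variance component is fixed, but not necessarily when it is estimated. The measurement error criterion of Lin and Carroll (2006) need not be concave either. Generalized estimating equations need not come from a criterion at all.

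### 1.4. Example 4

In a block or cross-over experiment, the plan is written in terms of $N$ symbols, and $N$ ordered doses are assigned to the symbols at random. The replication may be unequal and the responses correlated. We wish to test for a monotone dose effect.

To treat these examples together, merge evaluations with a common covariate value into one *site*. Label the sites $1,\ldots,N$ without reference to the order of their distinct values $Z_1,\ldots,Z_N$, and put $\eta_i=\theta(Z_i)$. Let $\mathcal D$ comprise the responses, the other covariates, the cluster structure and the pattern of ties. The total criterion $\mathcal L(\eta,\mathcal B)$, with parametric part $\mathcal B$, is determined by $\mathcal D$.

A monotone fit uses the $Z_i$ only through the permutation $\sigma$ for which $Z_{\sigma(1)}<\cdots<Z_{\sigma(N)}$. Our basic condition is that

$$\text{given }\mathcal D,\ \sigma\text{ is uniformly distributed.}\tag{3}$$

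It holds when the $Z_i$ are exchangeable and independent of $\mathcal D$, and so it holds by design under the null hypothesis of example 4. We show that, under condition (3), imposing monotonicity is equivalent in distribution to fitting a random factor with about $\log N$ levels. The law of this factor does not depend on the criterion.

For ordinary least squares this is classical (Sparre Andersen, 1954; Spitzer, 1956; Miles, 1959). Soloff *et al.* (2019) used related ideas to extend the risk bound of Bellec (2018) to ordinary least squares with exchangeable errors. With a general covariance matrix and a fixed ordering, the law of the number of levels involves orthant probabilities and has no general closed form (Robertson *et al.*, 1988).

The closest work is geometric. Drton and Klivans (2010), Klivans and Swartz (2011), Lofano and Paolini (2021) and Kabluchko (2023) counted Euclidean projections onto the chambers of a hyperplane arrangement. After a linear change of co-ordinates, their results give the law of the number of levels for a non-singular quadratic criterion and generic data. Our proof follows Kabluchko in counting one subspace at a time. For open sets, our lemma 2 is a case of the region count of Zaslavsky (1977). To our knowledge, the identity for arbitrary estimating functions is new, as are the Gauss–Markov theorem and the bounds for arbitrary covariance matrices that we derive from it.

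Section 2 gives the identity. Section 3 adds the parametric part and studies model (2), for both constant and non-constant functions. Section 4 allows dependent designs, and Section 5 works through examples. All proofs are in Appendix A.

## 2. The nonparametric case

For permutations $\sigma$ and $\tau$ of the sites, define

$$C_\sigma=\{\eta:\eta_{\sigma(1)}\le\cdots\le\eta_{\sigma(N)}\},\qquad F_\tau=\{\eta:\eta\text{ is constant on each cycle of }\tau\}.$$

Let $\Psi$ be any function from a subset of $\mathbb R^N$ to $\mathbb R^N$ that is determined by $\mathcal D$. Call $\eta$ a *root on* a convex set $C$ if

$$\eta\in C\quad\text{and}\quad\Psi(\eta)^T(v-\eta)\le0\quad\text{for all }v\in C.\tag{4}$$

When $\Psi$ is the gradient of a concave criterion, the roots are its maximizers on $C$. A root on $C_\sigma$ is a *monotone estimator*. A root on $F_\tau$ solves the ordinary estimating equations for the factor whose levels are the cycles of $\tau$. Each set has at most one root if, for example, $\{\Psi(\eta)-\Psi(v)\}^T(\eta-v)<0$ whenever $\eta\ne v$.

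In probability statements, $\tau$ is uniform and independent of $\mathcal D$. Its number of cycles $k(\tau)$ is distributed as a sum of independent Bernoulli variables with means $1,1/2,\ldots,1/N$. Hence

$$E\{k(\tau)\}=H_N=\sum_{j=1}^Nj^{-1},\qquad E\{2^{k(\tau)}\}=N+1.\tag{5}$$

### 2.1. Result 1: distribution of the monotone estimator

(a) Every vector is a root on $C_\sigma$ for exactly as many $\sigma$ as it is a root on $F_\tau$ for $\tau$.

(b) Assume condition (3), and that each $C_\sigma$ and $F_\tau$ has at most one root. Given $\mathcal D$, the monotone estimator has the distribution of the root on $F_\tau$, with non-existence counted as an extra value.

(c) Assume also that these roots exist. The number $\hat k$ of distinct fitted values is then stochastically no larger than $k(\tau)$. If, for every $\tau$, the root on $F_\tau$ takes different values on different cycles, then the partition $\hat\pi$ of the sites into level sets is independent of $\mathcal D$, and

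$$\operatorname{pr}(\hat\pi=\{B_1,\ldots,B_k\})=\frac1{N!}\prod_{l=1}^k(|B_l|-1)!.\tag{6}$$

*Remark 1.* Under the conditions for equation (6), the partition is independent of the responses that were used to choose it. Rejecting for large $\hat k$ then gives a distribution-free test of hypothesis (3). Without uniqueness, as may happen in example 3, part (a) still shows under condition (3) that the two problems have the same expected number of roots in every set.

### 2.2. Result 2: concave criteria

Let $\mathcal L$ be concave, with values in $[-\infty,\infty)$. It need not be differentiable.

(a) The lists $(\sup_{C_\sigma}\mathcal L)_\sigma$ and $(\sup_{F_\tau}\mathcal L)_\tau$ are rearrangements of each other. Under condition (3), the two suprema therefore have the same distribution given $\mathcal D$.

(b) Every point at which $\mathcal L$ is finite is a maximizer on equally many $C_\sigma$ and $F_\tau$, counted by $\sigma$ and $\tau$.

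*Remark 2.* Both counting identities have a stratified form. Divide the sites into strata of sizes $N_1,\ldots,N_K$. Let $\sigma$ order each stratum, let $C_\sigma$ impose monotonicity within strata only, and let $\tau$ map each stratum to itself. Results 1(a) and 2 remain true.

This extends the exact theory to a step function $\theta_0$ in a concave likelihood problem whose $Z_i$ are exchangeable and independent of the other covariates. Take the steps as strata, and set $\mathcal L=-\infty$ where the order between strata is violated.

### 2.3. Result 3: other order restrictions

Assign the sites at random to the elements of a partial order whose comparability graph is connected. Let $q(y)$ be the probability that the order-restricted least squares fit to $y\in\mathbb R^N$ is constant. Then $q$ is constant almost everywhere if and only if the order is total.

Thus no law like equation (6) holds for a tree, umbrella or grid ordering that is not a chain.

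## 3. The semiparametric case

### 3.1. Estimation

With a parametric part, a root is a pair $(\eta,\mathcal B)$ that satisfies condition (4) for $\Psi(\cdot,\mathcal B)$ together with an estimating equation $\Psi_{\mathcal B}(\eta,\mathcal B)=0$. Result 1 holds for the pair. Result 2 holds when $\mathcal L$ is jointly concave and is also maximized over $\mathcal B$.

The dimension of $\mathcal B$ is unrestricted. Penalties and preliminary estimates of nuisance parameters are allowed if they are functions of $\mathcal D$.

### 3.2. Finite sample theory for the linear marginal model

Consider model (2) with $N\ge2$ and $\Sigma$ non-singular. For the rest of Section 3, assume that

$$X\text{ and }A\text{ are fixed, and }(Z_1,\ldots,Z_N)\text{ is exchangeable and independent of }\varepsilon.\tag{7}$$

The matrix $\Sigma$ need not be block diagonal. For a fixed positive definite working matrix $W$, let $(\hat\beta,\hat\eta)$ minimize

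$$(Y-X\beta-A\eta)^TW(Y-X\beta-A\eta)$$

over $\beta$ and $\eta\in C_\sigma$. If there are several solutions, take the one of least Euclidean norm. Write $\hat\mu=X\hat\beta+A\hat\eta$, $\mu_0=X\beta_0+A\eta_0$ and $\|v\|^2=v^T\Sigma^{-1}v$.

#### 3.2.1. Result 4: Gauss–Markov theorem and exact tests

Suppose that $\theta_0$ is constant.

(a) For every $W$, $\hat\mu$ is unbiased. Its covariance matrix is smallest, in the positive semidefinite order, when $W=\Sigma^{-1}$. If $(X,A)$ has full column rank, the same statements hold for $(\hat\beta,\hat\eta)$.

(b) Let $\varepsilon$ be Gaussian and $W=\Sigma^{-1}$. Then $\hat\pi$ is independent of $Y$, and $\hat\mu$ is the generalized least squares fit that treats $\hat\pi$ as a factor. Given $\hat\pi$, the usual $\chi^2$-, $t$- and $F$-pivots of that factor model therefore have their nominal distributions. If $(X,A)$ has full column rank, equation (6) holds and the likelihood ratio statistic for constancy is $\chi^2_{\hat k-1}$ given $\hat k$.

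*Remark 3.* Lin and Carroll (2000) found working independence to be asymptotically best for conventional kernel estimating equations. Wang (2003) constructed a smoother for which the true covariance is asymptotically best. For a constant function, part (a) settles the corresponding question for the monotone estimator at every sample size, although that estimator is non-linear.

In results 5–7 we take $W=\Sigma^{-1}$.

#### 3.2.2. Result 5: risk for a non-constant function

Let $\theta_0$ be arbitrary. Partition the line into fixed intervals $J_1,\ldots,J_K$, and let $N_b$ be the number of sites in $J_b$. Let $\Delta$ be the minimum of $\|\mu_0-X\beta-Au(Z)\|^2$ over $\beta$ and over non-decreasing $u$ that are constant on each interval. Then, with $H_0=0$,

$$E\|\hat\mu-\mu_0\|^2\le E(\Delta)+p+E\sum_{b=1}^KH_{N_b}.\tag{8}$$

The bound is sharp for every $\Sigma$ when $(X,A)$ has full column rank. Equality is approached when $\theta_0$ is constant on each interval and all its jumps tend to $+\infty$.

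If $\theta_0$ is non-decreasing with total rise at most $V$, and $\omega=\operatorname{tr}(A^T\Sigma^{-1}A)$, then

$$E\|\hat\mu-\mu_0\|^2\le R=p+\min_{K\ge1}\left\{\frac{\omega V^2}{2K^2}+K\log\left(1+\frac{2N}K\right)\right\}.\tag{9}$$

*Remark 4.* Only second moments are used, and no cluster size or condition number appears. In the partially linear model, $\omega=-n\int\Omega(z)\,dz$, where $n$ is the number of clusters and $\Omega$ is the function that governs the variance of Lin and Carroll's smoother. Thus their diagonal information also controls the finite sample risk.

#### 3.2.3. Result 6: a confidence region

Let $\varepsilon$ be Gaussian and $\theta_0$ be any non-decreasing function. With probability at least $1-\alpha$,

$$\|\hat\mu-\mu_0\|^2\le\frac83\left\{p\log2+3\sum_{B\in\hat\pi}\log(|B|+1)+\log(1/\alpha)\right\}.\tag{10}$$

Bellec (2021) gave regions of this kind for independent errors.

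### 3.3. Result 7: efficiency of the parametric part

Suppose that $X$ and $A$ each have full column rank, and that $X$ is centred so that $X^T\Sigma^{-1}A\mathbf 1=0$. Let $\theta_0$ and $R$ be as in expression (9), and let $\kappa$ be the condition number of $A^T\Sigma^{-1}A$. Let $\tilde\beta$ be the generalized least squares estimator with $\theta_0$ known. Along any sequence of problems with $p\kappa R^2/N\to0$,

$$\|X(\hat\beta-\tilde\beta)\|^2=O_p(p\kappa R^2/N).\tag{11}$$

Each linear combination of $\hat\beta-\tilde\beta$ is then negligible relative to the corresponding standard error of $\tilde\beta$. For bounded $p$, $V$ and $\omega/N$, it suffices that $\kappa=o(N^{1/3}/\log^{4/3}N)$.

## 4. General likelihoods and dependent designs

We now let $(X,Z)$ have any joint distribution, with $A$ fixed and the $Z_i$ distinct. Given $(X,Z)$, the responses have a differentiable log-likelihood $\mathcal L(\xi)$ that depends on the covariates through $\xi=X\beta+A\eta$, with true value $\xi_0$. Let $\hat\xi$ be a maximizer subject to $\eta\in C_\sigma$ and $\xi\in\Xi$, where $\Xi$ is a fixed convex set.

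Assume that there are a fixed positive semidefinite $W$ and a constant $\gamma>0$ such that, with $\|v\|_W^2=v^TWv$,

$$\mathcal L(\xi)+\tfrac12\|\xi\|_W^2\text{ is concave on }\Xi,\qquad E_\xi\exp\{v^T\nabla\mathcal L(\xi)\}\le\exp(\gamma\|v\|_W^2/2)\tag{12}$$

for all $v$ and all $\xi\in\Xi$. The Gaussian model (2) has $W=\Sigma^{-1}$ and $\gamma=1$.

### 4.1. Result 8: risk under a dependent design

Let $u$ be non-decreasing and constant on each of $K$ fixed intervals, and suppose that $\xi_u=X\beta_0+Au(Z)\in\Xi$ almost surely. Take as strata the sites in each interval.

Let $\mathcal K$ be the expected Kullback–Leibler divergence of the response distribution at $\xi_0$ from that at $\xi_u$. Let $\mathcal I$ be the expected divergence from uniformity of the ordering within strata, given $X$ and the strata. Then

$$E\|\hat\xi-\xi_u\|_W^2\le\frac{8\gamma}3\left\{\mathcal K+\mathcal I+p\log2+K\log\left(1+\frac NK\right)\right\}.\tag{13}$$

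Suppose that, given $X$, $Z$ has a positive density on $[0,1]^N$ whose logarithm is $L$-Lipschitz in each co-ordinate. If the intervals partition $[0,1]$ and have length at most $h$, then $\mathcal I\le NL^2h^2/2$.

*Remark 5.* In example 1 and the Gaussian model, $\mathcal K\le(\gamma/2)E\|\xi_u-\xi_0\|_W^2$ when $\xi_0\in\Xi$. For bounded non-decreasing $\theta_0$, choose intervals on which both $z$ and $\theta_0(z)$ vary by $O(1/K)$, with $K$ of order $(N/\log N)^{1/3}$. If $\xi_u\in\Xi$, and if $\gamma$, $L$ and the largest eigenvalue of $A^TWA$ are bounded, we obtain

$$E\|\hat\xi-\xi_0\|_W^2=O(p+N^{1/3}\log^{2/3}N).$$

## 5. Examples

### 5.1. Matched case–control studies

Result 2 can be checked by hand for two matched pairs with no other covariates. Over the 24 orderings of the four subjects, the supremum of the monotone conditional likelihood is $1$ six times, $1/2$ ten times and $1/4$ eight times.

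The 24 factor models give the same counts. Six permutations allow both cases to be separated from their controls. Ten put exactly one pair inside a cycle, and the other eight leave the constant fit optimal. The values $1$ and $1/2$ are not attained, so this example is outside the theory of Euclidean projection.

For result 8, let $\Xi$ restrict the predictors in each matched set to differ by at most $r$. Each conditional probability is then at least $e^{-r}/m$. The first part of condition (12) therefore holds when $W$ has blocks $(e^{-r}/m)(I-\mathbf 1\mathbf 1^T/m)$. Hoeffding's lemma and the inequality $(\max_j v_j-\min_j v_j)^2\le2\sum_j(v_j-\bar v)^2$ give the second part, with $\gamma=me^r/2$.

### 5.2. Randomized doses

Take four doses in example 4, with Gaussian errors, $\Sigma$ known and $(X,A)$ of full column rank. Under the null hypothesis, the likelihood ratio statistic is a mixture of $\chi^2_0,\ldots,\chi^2_3$ with weights $(6,11,6,1)/24$. These are the classical weights for independent, equally replicated groups. Over the randomization they are exact for every such plan and every $\Sigma$.

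### 5.3. The need for a random ordering

Let $A=I$, $p=0$ and $\theta_0$ be constant. Let $\varepsilon_i=e_1+\cdots+e_i$, with independent standard normal $e_i$.

If $Z_1<\cdots<Z_N$, differencing turns the estimator into a projection onto $\mathbb R\times[0,\infty)^{N-1}$. The risk and the expected number of levels are both $(N+1)/2$. With the same errors and a random ordering, both equal $H_N$. For $N=100$ these values are $50.5$ and $5.19$. Hence inequality (8) cannot hold for every fixed ordering.

## 6. Discussion

When the ordering is random, repeated evaluation changes the values of a monotone fit but, given unique roots and no accidental ties, leaves the distribution of its level sets unchanged. Questions about the fit then reduce to questions about a parametric model of logarithmic dimension. Stratification carries the reduction to non-constant functions, and a change of measure carries it to dependent designs.

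The exact laws average over the ordering and require a constant or step function. For other functions we have inequalities only. The covariance matrix in Section 3 may not depend on $Z$, which excludes serial correlation indexed by that covariate. Finally, for independent errors the logarithmic factor in the cube root term of expression (9) is unnecessary (Zhang, 2002). We do not know whether it can be removed for every $\Sigma$.

## Appendix A: Technical arguments

We work in the stratified setting of remark 2. There are $\prod_bN_b!$ choices of $\sigma$ and equally many of $\tau$. The Euclidean norm is $|\cdot|$.

### A.1. Two counting lemmas

We use theorem 2.2 of Spitzer (1956). For any real $x_1,\ldots,x_b$, as $\sigma$ and $\tau$ run over all permutations, the lists

$$\max_{0\le j\le b}\sum_{i\le j}x_{\sigma(i)}\qquad\text{and}\qquad\sum_{\text{cycles }c\text{ of }\tau}\Big(\sum_{i\in c}x_i\Big)_+$$

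are rearrangements of each other. Suppose that $\sum_i x_i=0$, and count the zeros in each list. The orderings with all partial sums non-positive are then as numerous as the permutations with all cycle sums zero.

*Lemma 1.* Fix $\eta,\psi\in\mathbb R^N$. Call $C$ active if $\eta\in C$ and $\psi^T(v-\eta)\le0$ for all $v\in C$. The number of $\sigma$ with $C_\sigma$ active equals the number of $\tau$ with $F_\tau$ active.

*Proof.* Call the level sets of $\eta$ within strata blocks. We have $\eta\in C_\sigma$ exactly when $\sigma$ lists the blocks of each stratum in increasing order of value. Such a $\sigma$ amounts to a free choice of ordering within each block.

The feasible directions of $C_\sigma$ at $\eta$ are then the vectors that are non-decreasing within each block. They are generated by the vectors $\pm\mathbf 1_B$ and the indicators of final segments of blocks. Thus $C_\sigma$ is active exactly when $\psi$ sums to zero on each block and has a non-positive sum on each final segment.

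Likewise, $\eta\in F_\tau$ exactly when $\tau$ permutes each block. Such an $F_\tau$ is active exactly when $\psi$ sums to zero on each cycle.

If some block has a non-zero sum, both counts are zero. Otherwise both are products over blocks, and the factors agree by Spitzer's theorem with the orderings reversed. ∎

*Lemma 2.* Any convex set $U\subset\mathbb R^N$ meets $C_\sigma$ for as many $\sigma$ as it meets $F_\tau$ for $\tau$.

*Proof.* Suppose that $U$ is non-empty. Choose a point in each non-empty intersection and replace $U$ by their convex hull. This changes neither count and makes $U$ compact.

For $\delta>0$, the function $f(\eta)=\operatorname{dist}^2(\eta,U)+\delta|\eta|^2$ is differentiable and strongly convex. On each $C_\sigma$ or $F_\tau$, its unique minimizer is the unique root of $-\nabla f$. By lemma 1, the two lists of minimizers agree up to order, and hence so do the minima.

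As $\delta\downarrow0$, the minima converge to the squared distances between the sets and $U$. Such a distance is zero exactly when the set meets $U$. ∎

### A.2. Proofs of results 1 and 2

We include the parameter $\mathcal B$. For result 1(a), fix $(\eta,\mathcal B)$. If $\Psi_{\mathcal B}(\eta,\mathcal B)\ne0$, both counts are zero. Otherwise apply lemma 1 with $\psi=\Psi(\eta,\mathcal B)$.

Under the uniqueness assumption, every value occurs equally often in the two lists of roots. The lists have the same length, so non-existence also occurs equally often. This proves part (b). For part (c), the level sets of a vector in $F_\tau$ are unions of cycles. Exactly $\prod_l(|B_l|-1)!$ permutations have cycles $B_1,\ldots,B_k$.

For result 2(a), apply lemma 2 to the convex set

$$\{\eta:\mathcal L(\eta,\mathcal B)>t\text{ for some }\mathcal B\}.$$

The two lists have equally many entries above $t$, for every real $t$.

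For result 2(b), fix $(\eta,\mathcal B)$ and let

$$U=\{v-\eta:\mathcal L(v,\mathcal B')>\mathcal L(\eta,\mathcal B)\text{ for some }\mathcal B'\}.$$

By concavity, $U$ is convex and is closed under multiplication by numbers in $(0,1]$. The point is therefore a maximizer on a convex set containing $\eta$ exactly when the cone of feasible directions at $\eta$ misses $U$. By the proof of lemma 1, these cones are the sets $C_\sigma$ and $F_\tau$ obtained by taking the blocks of $\eta$ as strata. Apply lemma 2 with those strata. ∎

### A.3. Proof of result 3: other order restrictions

For a total order, equation (6) gives $q=1/N$ almost everywhere. Conversely, suppose that $q$ is constant almost everywhere. Let $C$ be the cone of isotonic vectors for one assignment, and work in the hyperplane $\sum_i y_i=0$.

The fit is constant exactly when $y$ lies in the polar cone $C^\circ$, that is, when its sum over every upper set is non-positive. By connectedness, the only line in $C$ consists of the constants. Hence $C^\circ$ has interior in the hyperplane, and $q>0$.

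Near $y=(N-1,-1,\ldots,-1)$, a non-empty proper subset has a positive sum if it contains site 1 and a negative sum otherwise. The fit is then constant exactly when site 1 is assigned to a least element. It follows that $q=1/N$.

Averaging over a standard Gaussian $y$ shows that $C^\circ$ has Gaussian measure $1/N$. For a linear extension $\sigma$ of the order, $C_\sigma^\circ$ contains $C^\circ$ and also has measure $1/N$. Nested closed convex cones of equal positive measure coincide, so $C=C_\sigma$. ∎

### A.4. Proof of result 4: Gauss–Markov theorem

Because $\theta_0$ is constant, condition (7) implies condition (3). Add $\delta(|\beta|^2+|\eta|^2)$ to the sum of squares and apply result 1. Unpenalized minimizers exist because linear images of polyhedral cones are closed. As $\delta\downarrow0$, each penalized minimizer converges to the minimizer of least norm.

Given $Y$, therefore, $(\hat\beta,\hat\eta)$ has the law of the least norm solution on $F_\tau$, which is linear in $Y$. In particular, $\hat\mu$ has the law of $P_{\tau,W}Y$. Here $P_{\tau,W}$ is the $W$-orthogonal projection onto $S_\tau=X\mathbb R^p+AF_\tau$.

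Every $S_\tau$ contains $\mu_0$. For each $\tau$, $P_{\tau,W}Y$ is linear and unbiased on $S_\tau$, and by Aitken's theorem its covariance is smallest at $W=\Sigma^{-1}$. Averaging over $\tau$ proves part (a) for $\hat\mu$. Under full rank, $(\hat\beta,\hat\eta)$ is a fixed linear function of $\hat\mu$.

For part (b), two co-ordinates of the solution on $F_\tau$ are either identical functions of $Y$ or almost surely different. Its level partition is thus almost surely a function of $\tau$ alone. The conditional law of $\hat\pi$ given $Y$ is therefore free of $Y$.

Small changes to $\hat\beta$ and to the distinct values of $\hat\eta$ are feasible. Hence $\hat\mu$ solves the normal equations of the factor model $\hat\pi$, and classical normal theory applies given $\hat\pi$. Under full rank, the map from $Y$ to the fitted $\eta$ is onto $F_\tau$, so different cycles almost surely have different values. ∎

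### A.5. A moment lemma

*Lemma 3.* Let $W$ be positive semidefinite and $s$ be a random vector. Suppose that $\sigma$ is uniform given $s$, $X$ and the strata, and write $E_*$ for expectation given $X$ and the strata. Define

$$\Gamma=\sup\{2s^Tv-\|v\|_W^2:v\in X\mathbb R^p+AC_\sigma\}.$$

(a) If $E_*(ss^T)=W$, then $E_*(\Gamma)\le p+\sum_bH_{N_b}$. Equality holds if $W$ is non-singular and $(X,A)$ has full column rank.

(b) If $E_*\exp(v^Ts)\le\exp(\gamma\|v\|_W^2/2)$ for all $v$, then

$$E_*\exp\{3\Gamma/(8\gamma)\}\le2^p\prod_b(N_b+1).$$

*Proof.* By result 2(a), $\Gamma$ has the law of the same supremum over $S_\tau$, where $\tau$ is uniform given $s$, $X$ and the strata. Under either hypothesis, $s$ is almost surely orthogonal to the null space of $W$.

The supremum over $S_\tau$ is therefore $\sum_{l\le d}(e_l^Ts)^2$, where $e_1,\ldots,e_d$ is a maximal $W$-orthonormal system in $S_\tau$. Here $d\le p+k(\tau)$, with equality under the rank conditions. Part (a) follows from expression (5).

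For part (b), take an independent standard normal $g\in\mathbb R^d$ and put $t=3/(8\gamma)$. Given also $\tau$,

$$E\exp\Big\{t\sum_l(e_l^Ts)^2\Big\}=E\exp\Big\{(2t)^{1/2}\sum_lg_le_l^Ts\Big\}\le E\exp(t\gamma|g|^2)=2^d.$$

Now apply expression (5) in each stratum. ∎

### A.6. Proof of result 5: risk bound

Write $\langle a,b\rangle=a^T\Sigma^{-1}b$. Every feasible mean $\mu$ satisfies

$$\langle Y-\hat\mu,\mu-\hat\mu\rangle\le0.\tag{14}$$

Let $\mu$ attain $\Delta$ and put $v=\hat\mu-\mu$. As in Bellec (2018), inequality (14) rearranges to

$$\|\hat\mu-\mu_0\|^2\le\Delta+2\langle\varepsilon,v\rangle-\|v\|^2.$$

Take the sites in each interval as strata. The vector $\hat\eta-u(Z)$ is non-decreasing within strata. The right-hand side is therefore at most $\Delta+\Gamma$, with $s=\Sigma^{-1}\varepsilon$. By condition (7), the ordering within strata is uniform given $\varepsilon$ and the strata. Lemma 3(a) gives inequality (8).

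For sharpness, let $\theta_0$ be an increasing step function on these intervals. Then $\hat\mu-\mu_0$ is the projection of $\varepsilon$ onto a subset of the stratified cone $X\mathbb R^p+AC_\sigma$. Once the jumps are large enough, this subset contains the projection onto the whole cone, and $\|\hat\mu-\mu_0\|^2=\Gamma$. Dominated convergence and the equality case of lemma 3(a) apply.

For expression (9), divide the range of $\theta_0$ into $K$ equal parts. Their inverse images are intervals. Let $u$ take the midpoint values, and put $g=u(Z)-\eta_0$, so that $|g_i|\le V/(2K)$. Set $\eta_u=u(Z)-\bar g\mathbf 1$.

The vector $\eta_u-\eta_0$ is exchangeable and sums to zero. Its second-moment matrix is therefore

$$a(I-\mathbf 1\mathbf 1^T/N),\qquad a\le\frac N{N-1}\frac{V^2}{4K^2}\le\frac{V^2}{2K^2}.\tag{15}$$

Thus $E(\Delta)\le a\omega$. Finally, $1/j\le\log\{(2j+1)/(2j-1)\}$ gives $H_j\le\log(1+2j)$. By concavity, $\sum_bH_{N_b}\le K\log(1+2N/K)$. ∎

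### A.7. Proof of result 6: confidence region

Fix a composition $(N_1,\ldots,N_K)$ of $N$. Take as strata the $N_1$ sites with the smallest covariate values, the next $N_2$, and so on. Apply lemma 3(b) with $s=-\Sigma^{-1}\varepsilon$ and $\gamma=1$.

By Markov's inequality, $\Gamma$ exceeds the right-hand side of inequality (10), evaluated at these sizes, with probability at most $\alpha\prod_b(N_b+1)^{-2}$. The sum of $\prod_b\{N_b(N_b+1)\}^{-1}$ over all compositions is at most 1. Indeed, it is the probability that a renewal process with step probabilities $1/\{j(j+1)\}$ visits $N$. Hence the bounds hold simultaneously with probability at least $1-\alpha$.

Use the composition given by $\hat\pi$, and put $v=\mu_0-\hat\mu$. The vector $\eta_0-\hat\eta$ is non-decreasing within these strata. Inequality (14) gives $\|v\|^2\le s^Tv$, so $\|v\|^2\le2s^Tv-\|v\|^2\le\Gamma$. ∎

### A.8. Proof of result 7: efficiency

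Choose $K$ to attain $R$, with strata and $\eta_u$ as in Appendix A.6. Let $P$ be the $\Sigma^{-1}$-orthogonal projection onto the columns of $X$, and put $w=A(\hat\eta-\eta_u)$. The normal equations give

$$X(\hat\beta-\tilde\beta)=-Pw-PA(\eta_u-\eta_0).\tag{16}$$

Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $A^T\Sigma^{-1}A$. For $x$ in the column space of $X$ with $\|x\|=1$, put $c=A^T\Sigma^{-1}x$. Then $\mathbf 1^Tc=0$ and $|c|^2\le\lambda_+$. Expression (15) and $\omega\ge N\lambda_-$ show that the last term of equation (16) has mean squared norm at most $p\kappa R/N$.

Next define

$$\Gamma_x=\sup_{v\in C_\sigma}\{2\langle x,Av\rangle-\|Av\|^2\},$$

so that $\langle x,w\rangle\le\Gamma_x^{1/2}\|w\|$. By result 2(a),

$$E(\Gamma_x)\le\lambda_-^{-1}E\sum_{\text{cycles }B\text{ of }\tau}|B|^{-1}\Big(\sum_{i\in B}c_i\Big)^2\le\frac{\kappa\,E\{k(\tau)\}}N\le\frac{\kappa R}N.$$

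The second inequality uses exchangeability. Given the cycle sizes, each cycle is a uniform subset of the sites, and $E(\sum_{i\in B}c_i)^2\le|B||c|^2/N$.

Let $\rho^2$ be the sum of $\Gamma_x+\Gamma_{-x}$ over an orthonormal basis of the column space. Then $\|Pw\|\le\rho\|w\|$ and $E(\rho^2)\le2p\kappa R/N\to0$. Moreover,

$$(1-\rho^2)\|w\|^2\le\|w-Pw\|^2\le\|\hat\mu-X\beta_0-A\eta_u\|^2.$$

The right-hand side has mean at most $4R$, by expressions (9) and (15). Hence $\|Pw\|^2=O_p(p\kappa R^2/N)$. ∎

### A.9. Proof of result 8: dependent designs

Put $s=\nabla\mathcal L(\xi_u)$ and $v=\hat\xi-\xi_u$. Optimality gives $\nabla\mathcal L(\hat\xi)^Tv\ge0$, and condition (12) gives $\{s-\nabla\mathcal L(\hat\xi)\}^Tv\ge\|v\|_W^2$. Therefore

$$\|v\|_W^2\le2s^Tv-\|v\|_W^2\le\Gamma.$$

The variable $\Gamma$ depends only on $X$, the strata, the ordering within strata and $Y$. Let $P$ be their true joint law. Let $Q$ keep the law of $X$ and the strata, draw the ordering uniformly, and independently draw $Y$ from the model at $\xi_u$. The chain rule and convexity of the divergence give $\mathrm{KL}(P\|Q)\le\mathcal I+\mathcal K$.

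Lemma 3(b) applies under $Q$, and $\prod_b(N_b+1)\le(1+N/K)^K$. Inequality (13) now follows on taking $t=3/(8\gamma)$ in the entropy inequality

$$tE_P(\Gamma)\le\mathrm{KL}(P\|Q)+\log E_Q\exp(t\Gamma).$$

To bound $\mathcal I$, condition on $X$ and the strata. Then $Z$ has density proportional to $e^g$ relative to the uniform law on a box. Under that uniform law, the ordering within strata is uniform. Changing one co-ordinate changes $g$ by at most $Lh$.

Let $\phi(t)=\log E\exp\{t(g-Eg)\}$, with expectations under the uniform law. The bounded differences inequality gives $0\le\phi(t)\le t^2NL^2h^2/8$ (Boucheron *et al.*, 2013). The divergence of the law of $Z$ from the uniform law is $\phi'(1)-\phi(1)$. By convexity this is at most $\phi(2)\le NL^2h^2/2$. Passing from $Z$ to its ordering cannot increase the divergence. ∎
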